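# Optimal-Ratio Construction of Low Fan-out Overlays for Topic-based Publish/Subscribe Systems in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The MinMax-TCO problem asks for a publish/subscribe overlay of least maximum degree in which the subscribers of every topic induce a connected subgraph. The known greedy algorithm has approximation ratio $O(\log(|V||T|))$ for $|V|$ nodes and $|T|$ topics. Its divide-and-conquer versions give up part of this guarantee for speed.

Let $\sigma\le |T|$ be the largest number of topics to which one node subscribes. For every fixed $\varepsilon>0$, we give a randomized algorithm that always achieves the ratio $(1+\varepsilon)\ln\sigma+O_\varepsilon(1)$. Its expected running time is $|V|^2\sigma$, up to a polylogarithmic factor that depends on $\varepsilon$. The leading constant of the ratio is optimal unless NP = ZPP. If an additive $2\eta$ in the degree is allowed, one factor $|V|$ in the running time drops to one plus the number of nodes with more than $\eta$ topics.

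## I. Introduction

A topic-based publish/subscribe (pub/sub) system delivers each message to the nodes that subscribe to its topic. In a distributed deployment, messages travel over an overlay network. If the subscribers of each topic induce a connected subgraph, no node has to relay traffic that it does not want. Such a network is called a topic-connected overlay (TCO) [3]. Every link must be maintained by its endpoints, so node degrees should also be small.

Onus and Richa [2] formulated MinMax-TCO, the problem of finding a TCO of least maximum degree $D_{OPT}$. They showed that a greedy algorithm has ratio $O(\log(|V||T|))$. Chen, Vitenberg and Jacobsen [1] implemented it in time $O(|V|^2|T|)$ and designed divide-and-conquer algorithms around it. These separate the set $B$ of *bulk* nodes, which have more than $\eta$ topics, from the set $L$ of *lightweight* nodes. Their algorithm DCB-M attains degree $O(\eta+D_{OPT}\log(|V||T|))$, but it is not asymptotically faster than the greedy algorithm. Their main algorithm, DCBR-M, is faster. Its degree bound, however, refers to the optimum of a sub-instance, which can be much larger than $D_{OPT}$.

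The main contribution of this paper is an algorithm with an asymptotically optimal ratio that retains the speed of the greedy algorithm up to polylogarithmic factors. Let $\sigma$ be the maximum subscription size and $N\le |V|\sigma$ the total number of subscriptions. For fixed $\varepsilon>0$ and any $\eta\ge0$, the algorithm produces a TCO of maximum degree at most

$$2\eta+\big((1+\varepsilon)\ln\sigma+O_\varepsilon(1)\big)\,D_{OPT}$$

in expected time $\tilde O((|B|+1)N)$. Taking $\eta=0$ gives a pure approximation whose ratio does not depend on $|V|$. Unless NP = ZPP, the factor $1+\varepsilon$ cannot be replaced by $1-\varepsilon$.

We first build a multigraph that contains $m$ disjoint spanning trees for each topic and has degree about $mD_{OPT}$. We then keep a fraction of about $(\ln\sigma)/m$ of its links. This plan faces two obstacles.

The first is that connectivity is a global property, and a union bound over cuts costs $\log|V|$. We join a few representative nodes of each topic by an expander. Afterwards, the number of small cuts through any link is bounded independently of $|V|$, so the Lovász local lemma applies.

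The second is that a link may still lie in too many cuts to obtain the constant 1. We therefore replace each small cut by a subset of its links, called its witness. Witnesses are large enough to be hit by the sample, and no link belongs to many of them. They are found by merging spanning trees at random.

The results are analytical. The constants that depend on $\varepsilon$ are large, and we make no claim about performance on practical workloads.

## II. Related Work

Chockler et al. [3] introduced topic-connectivity and studied the minimization of the number of edges. For that objective, Wolsey's analysis of submodular cover [6] gives the ratio $1+\ln\sigma$. Hardness results based on set cover appear in [3], [5]. Wolsey's analysis bounds a total cost and does not control individual degrees.

For the maximum degree, Onus and Richa [2] proved the logarithmic ratio above and excluded constant ratios. Subsequent work [1], [4] improved running times and studied trade-offs with the average degree. We know of no better ratio stated for MinMax-TCO. Our lower bound is a variant of the known set cover reductions that preserves the leading constant.

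Two recent lines of work give bounds that are independent of the dimension in related settings. Bérczi et al. [7] pack generators of a polymatroid within a factor linear in its largest singleton value. Algorithmic higher-rank Kadison–Singer theorems [8], [9] bound matrix discrepancy in terms of the logarithm of the rank. An overlay edge can be encoded as a matrix of rank $O(\sigma)$, so it appears that [9], combined with a linear program, would yield a polynomial-time $O(\log\sigma)$-approximation. Our result goes beyond that consequence in its optimal leading constant and its running time. It does not use these works.

Several of our ingredients are adapted from elsewhere:

- The bulk/lightweight split comes from [1], and the incremental maintenance of edge contributions from [1], [3].
- The greedy stage combines Nagamochi–Ibaraki forests [10] with exponential potentials in the style of Young [11].
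- The cut count combines Karger's use of tree packings [12] with the enumeration of connected sets by Fomin and Villanger [13].
- Gradual rounding with the local lemma appears in [14], and the idea of monitoring only a core of the bad events in [16].
- Random tree merging is the basic step of swap rounding [17].

## III. Background

An instance consists of a set $V$ of $n$ nodes, a set $T$ of topics, and a list $T_v\subseteq T$ for each node $v$. Let $V_t$ be the set of subscribers of $t$, and put $\sigma=\max_v|T_v|$ and $N=\sum_v|T_v|$. Without loss of generality, every topic has at least two subscribers and every node has a topic.

**Definition 1.** *A TCO is a graph on $V$ in which each $V_t$ induces a connected subgraph. $D_{OPT}$ is the least maximum degree of a TCO, and $D_{OPT}(U)$ is the same quantity for the instance restricted to $U\subseteq V$.*

We fix $\varepsilon>0$ throughout. Implicit constants may depend on $\varepsilon$, and $\tilde O$ hides a factor $(\log N)^{O(1)}$. Arithmetic operations have unit cost.

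Besides the Chernoff–Hoeffding bounds, we use the following results.

**(F1)** A multigraph has $m$ edge-disjoint spanning trees if and only if every partition $P$ of its vertices is crossed by at least $m(|P|-1)$ edges [18]. With $w$ vertices and $h$ edges, the trees can be found, or shown not to exist, in time $O(h\log h+m^2w^2)$ [19].

**(F2)** A bipartite graph with $h$ edges and maximum degree $\Delta\ge2$ can be properly edge-colored with $\Delta$ colors in time $O(h\log\Delta)$ [20].

**(F3)** There is an absolute constant $d_0$ with the following property. For each $w$, one can construct in time $O(w)$ a multigraph on $w$ vertices, of maximum degree at most $d_0$, in which every cut has at least as many edges as its smaller side has vertices. To obtain it, take the Gabber–Galil expander [21] on $\lceil\sqrt w\rceil^2$ vertices, identify vertices in groups of at most four, delete loops, and repeat each edge a constant number of times.

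We use the algorithmic local lemma in the following form.

**Lemma 1 (Resampling).** *Let the elements of a finite set $H$ be kept independently at random, and let $m\ge1$. Consider finitely many bad events, each determined by a nonempty scope $Q(\mathcal E)\subseteq H$. Define the weight of $\mathcal E$ as*

$$y(\mathcal E)=\Pr[\mathcal E]\,e^{|Q(\mathcal E)|/m}.$$

*Suppose that, for each element, the events whose scope contains it have total weight at most $1/(2m)$. Repeatedly choose a bad event that holds, by any rule, and resample its scope. In expectation, $\mathcal E$ is resampled at most $2y(\mathcal E)$ times, and there are at most $|H|/m$ resamplings in total.*

*Proof:* Moser and Tardos [15] prove the bound $y(\mathcal E)/(1-y(\mathcal E))$ whenever $\Pr[\mathcal E]\le y(\mathcal E)\prod(1-y(\mathcal E'))$ for all $\mathcal E$. The product runs over the other events whose scope meets $Q(\mathcal E)$. Here all weights are at most $1/2$, so the product is at least $\exp(-2\sum y(\mathcal E'))\ge e^{-|Q(\mathcal E)|/m}$. The sum of all weights is at most $|H|/(2m)$. ■

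## IV. Divide-and-Conquer with Sampling for MinMax-TCO

Given $\eta\ge0$, let $B=\{v:|T_v|>\eta\}$ and $L=V\setminus B$. This section develops the algorithm DCS-M and proves the following theorem.

**Theorem 1 (Degree bound and running time for DCS-M).** *For every fixed $\varepsilon>0$ there is a constant $C$ such that, with $\rho=(1+\varepsilon)\ln\sigma+C$, each of the following can be done without error in expected time $\tilde O((|B|+1)N)$.*

*(a) Construct a TCO of maximum degree at most $2\eta+\rho D_{OPT}$.*

*(b) Given positive integer budgets $b_v$ $(v\in V)$ and $b_\star$, either report that no TCO has degrees at most $b_v$ and at most $b_\star$ edges, or construct a TCO with degrees at most $2\eta+\rho b_v$ and at most $\eta|L|+\rho b_\star$ edges.*

We work on (b) and derive (a) at the end. Choose an integer $A\ge3$ such that $\xi=1/A$ satisfies $(1+\xi)^{11}\le1+\varepsilon$. Put $\theta=\xi^2/5$, and let $\sigma_0$ be a sufficiently large constant depending on $A$.

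Every TCO has at least $n/2$ edges, so we reject if $b_\star<n/2$. Otherwise, if $\sigma<\sigma_0$, one path through the subscribers of each topic satisfies (b) with $C=2\sigma_0$. We therefore assume $b_\star\ge n/2$ and $\sigma\ge\sigma_0$. The parameter $m$ below will always satisfy $2\ln\sigma\le m=O(\log N)$. We freely use inequalities that hold for large $\sigma$ and $m$.

### A. Divide and Conquer Phases

For each topic, we join its lightweight subscribers by a path. This takes time $O(N)$, creates at most $\eta|L|$ edges, and gives degrees at most $2\eta$. The threshold $\eta$ is not used again.

Let $W_t$ be $V_t$ with its lightweight nodes, if any, identified into one vertex. From now on we ignore topics with $|W_t|=1$, and we are done if no topic remains. Each remaining topic has a bulk subscriber, so

$$|W_t|\le|B|+1,\qquad M:=\sum_t|W_t|\le\min\{N,\,2\sigma|B|\}.\tag{1}$$

A *candidate* is a pair of nodes that share a topic and are not both lightweight. A *link* is a copy of a candidate; different copies are different links. A link with both ends in $V_t$ is also regarded as an edge on $W_t$.

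A set of links is *connecting* if it connects every $W_t$. A connecting set together with the paths forms a TCO, once parallel edges are merged. Conversely, the candidates in any TCO form a connecting set.

The *resources* are the nodes and one extra symbol $\star$. A link *uses* its two end nodes and $\star$. The *load* $d(u)$ of a resource is the number of links that use it.

**Definition 2 (Frame).** *For $\beta\ge1$, an $(m,\beta)$-frame consists of $m$ link-disjoint spanning trees $Y_{t,1},\dots,Y_{t,m}$ of each $W_t$, such that the union of all the trees has $d(u)\le\beta mb_u$ for every resource $u$. Trees of different topics may share links.*

### B. A Greedy Building Block

Put $q=1/(1+\xi)$. Let $m_0$ be the least integer with $q^{-\xi m_0}\ge(n+1)N/\xi$. Then $\xi^{-2}\ln\sigma\le m_0=O(\log N)$. In this subsection, $m=m_0$.

We grow forests $Y_{t,1},\dots,Y_{t,m}$ on each $W_t$, starting with no links. For a candidate $f\subseteq V_t$, its *depth* $h_t(f)$ is the number of these forests that connect its ends. To add a copy of $f$, we insert it into $Y_{t,h_t(f)+1}$ for every topic $t$ with $f\subseteq V_t$ and $h_t(f)<m$. By induction, the components of $Y_{t,i+1}$ refine those of $Y_{t,i}$. Thus exactly the first $h_t(f)$ forests connect the ends of $f$, and insertions create no cycles.

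Let $c_{t,i}$ be the number of components of $Y_{t,i}$, and define

$$\Phi=\sum_t\sum_{i=1}^m q^i(c_{t,i}-1),\qquad \psi_u=(1+\xi/b_u)^{d(u)},\qquad \Psi=\sum_u\psi_u .$$

Adding a copy of $f$ decreases $\Phi$ by $g(f)$ and increases $\Psi$ by $\pi(f)$, where

$$g(f)=\sum_{t:\ f\subseteq V_t,\ h_t(f)<m}q^{h_t(f)+1},\qquad \pi(f)=\xi\sum_{u\text{ used by }f}\psi_u/b_u .$$

**Algorithm 1** Greedy construction of a frame

```
1: while Φ > 0 do
2:     r ← Φ/Ψ
3:     for each candidate f do
4:         while Φ > 0 and g(f)/π(f) ≥ q²·Φ/Ψ do
5:             add a copy of f
6:     if Φ/Ψ ≥ q·r then reject
7: return the forests
```

**Lemma 2 (Greedy frame).** *In time $\tilde O(|B|N)$, Algorithm 1 either returns an $(m_0,(1+\xi)^4)$-frame or correctly rejects the budgets.*

*Proof:* *Correctness.* Suppose that some TCO meets the budgets, and let $E^*$ be its set of candidates. For each $t$ and $i$, at least $c_{t,i}-1$ members of $E^*$ inside $V_t$ have depth less than $i$. Summing a geometric series gives $\Phi\le\sum_{f\in E^*}g(f)/(1-q)$. The budgets give $\sum_{f\in E^*}\pi(f)\le\xi\Psi$. Since $1-q=\xi q$, at all times some candidate has $g(f)/\pi(f)\ge q\Phi/\Psi$.

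Neither $\Phi/\Psi$ nor any $g(f)/\pi(f)$ ever increases. So if $\Phi>0$ in Line 6, every candidate has $g(f)/\pi(f)<q^2r$. It follows that $\Phi/\Psi<qr$, and the algorithm does not reject. When $\Phi=0$, all forests are spanning trees.

*Loads.* An addition multiplies $\Phi\Psi^{q^2}$ by at most $\exp(-g(f)/\Phi+q^2\pi(f)/\Psi)\le1$. Initially this product is at most $(N/\xi)(n+1)\le q^{-\xi m}$. As long as $\Phi>0$ we have $\Phi\ge q^m$, and therefore

$$q^{-d(u)/b_u}\le\psi_u\le\Psi\le q^{-(1+\xi)^3m}.$$

The last addition raises a load by at most $1\le\xi m$. Hence $d(u)\le(1+\xi)^4mb_u$ at the end.

*Running time.* While it is positive, $\Phi/\Psi$ lies between $q^{O(m)}$ and $q^{-m}$. So there are $O(m)$ outer iterations. There are at most $|B|N$ pairs $(f,t)$ with $f\subseteq V_t$, and each candidate is added at most $m$ times.

When two components of a forest merge, exactly the candidates between them gain one unit of depth in that topic. We list these candidates and update $g$. Each pair $(f,t)$ is updated at most $m$ times. ■

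### C. Representatives and Small Cuts

Before sampling from a frame, we add a few links so that small cuts can only separate small sets.

**Lemma 3 (Representatives).** *Given a frame, in time $\tilde O(N)$ one can add links for each topic, raising each load by at most $d_0b_u$ in total, so that the following holds. Let $H_t$ be the multigraph on $W_t$ formed by the $m$ trees of $t$ and the links added for $t$. Let $\delta(S)$ be the set of links of $H_t$ with exactly one end in $S$. Then*

$$|S|-1\le4\sigma|\delta(S)|\qquad\text{whenever }0<|S|\le|W_t|/2.$$

*Proof:* The inequality is immediate for a topic with fewer than $\sigma$ bulk subscribers. For every other topic, list its bulk subscribers in depth-first preorder of $Y_{t,1}$. Cut the list into consecutive groups with sizes in $[\sigma,2\sigma)$.

Form a bipartite graph by joining each group, of every topic, to $\sigma$ of its members. Each node lies in at most $\sigma$ groups. By (F2), one color class assigns a *representative* to each group, and no node is chosen twice. Join the representatives of each topic by the expander (F3). This adds at most $d_0$ links per node and at most $d_0n/2\le d_0b_\star$ links in all.

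Let $\delta(S)$ contain $s_1$ links of $Y_{t,1}$ and $s_2$ expander links. The depth-first tour traverses each tree link twice, so the cut splits at most $2s_1$ groups. Each side has at least $|S|-1$ bulk nodes, and so meets at least $(|S|-1)/(2\sigma)$ groups. Thus each side has at least $(|S|-1)/(2\sigma)-2s_1$ representatives. By (F3), $s_2$ is at least this number. Hence $|S|-1\le2\sigma(2s_1+s_2)\le4\sigma|\delta(S)|$. ■

Write $H=\bigcup_tH_t$. Each link lies in at most $\sigma$ of the $H_t$. Each set $U\subseteq W_t$ spans at most $2m|U|$ links of $H_t$, so $|H|\le\sum_t|H_t|\le2mM$.

**Definition 3 (Cluster).** *A cluster of topic $t$ is a nonempty set $S\subseteq W_t$ with $|S|\le|W_t|/2$ that induces a connected subgraph of $H_t$. Its boundary is $\delta(S)$, and its level is $\lfloor|\delta(S)|/m\rfloor$.*

Each of the $m$ trees meets $\delta(S)$, so the level is at least 1. If the level is at most $a$, then $|\delta(S)|<(a+1)m\le2am$ and $|S|-1\le8a\sigma m$. Moreover, some $Y_{t,i}$ then has at most $a$ links in $\delta(S)$.

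**Lemma 4 (Number of clusters).** *Fix a topic $t$, any spanning tree $Y$ of $H_t$, and integers $1\le j\le a$. Among the clusters of level at most $a$ with $|\delta(S)\cap Y|\le j$:*

*(i) at most $\binom{8a\sigma m+j}{j}\binom{2am+j}{j}$ contain a given vertex;*

*(ii) at most $2\binom{8a\sigma m+j-1}{j-1}\binom{2am+j}{j}$ have a given link of $Y$ in their boundary.*

*Consequently, with $Z=450\sigma m^3$, each link is in the boundary of at most $Z^a$ clusters of $t$ of level at most $a$.*

*Proof:* Order the links of $H_t$ with those of $Y$ first. Explore $S$ from the given vertex $v$, starting with $U=\{v\}$. Repeatedly take the first unexamined link leaving $U$ and ask whether it lies in $\delta(S)$. If it does not, add its other end to $U$. Since $S$ is connected, the exploration ends with $U=S$.

Record the answers in two strings, one for links of $Y$ and one for the other links. The first string has at most $j$ answers "yes" and at most $|S|-1\le8a\sigma m$ answers "no". The second has at most $2am$ answers "yes".

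When a link outside $Y$ is examined, $U$ is a union of components of $Y[S]$. So each "no" in the second string enters a new component of $Y[S]$. There are at most $j$ components, since each is incident to its own link of $\delta(S)\cap Y$.

Pad the first string to exactly $j$ "yes" and $8a\sigma m$ "no". Pad the second to exactly $2am$ "yes" and $j$ "no". The exploration can be replayed from the padded strings, so they determine $S$. This proves (i). For (ii), choose the end of the given link that lies in $S$, and start there with that link already examined.

For the last claim, apply (i) with $j=a$ to both ends of the link and to all $m$ trees $Y_{t,i}$. Using $\binom xa\le(ex/a)^a$, the count is at most $2m(25\sigma m)^a(9m)^a\le Z^a$. ■

Both sampling stages control loads in the same way. Suppose that each link of $H$ is kept with probability $p$, and let $d_0/m\le\gamma\le1$. For each resource, divide the links that use it into *blocks* of size $m$, the last possibly smaller. Every link is in three blocks.

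The *block event* of a block $Q$ is that more than $p|Q|+\gamma pm$ of its links are kept. Its scope is $Q$, and its probability is at most $e^{-\gamma^2pm/3}$. In $H$ we have $d(u)\le(1+\gamma)\beta mb_u$. So if no block event holds, the kept links have load at most

$$p\,d(u)+\gamma pm\Big(\frac{d(u)}m+1\Big)\le(1+\gamma)^3\beta\,pm\,b_u .\tag{2}$$

### D. Thinning the Frame

The final sampling needs $m\le\sigma^\theta$. When $m_0$ is larger, we reduce it by repeated halving.

**Lemma 5 (Halving).** *Let $m>\sigma^\theta$ and $\gamma=m^{-1/4}$. In expected time $\tilde O(|B|N)$, an $(m,\beta)$-frame can be converted into an $(m',(1+6\gamma)\beta)$-frame with $m/3\le m'\le m/2$.*

*Proof:* Apply Lemma 3, and keep each link with probability $p=1/2$. The bad events are the block events and, for each cluster $S$, the event that fewer than $(1-\gamma)|\delta(S)|/2$ links of $\delta(S)$ are kept.

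*Correctness.* Suppose that no bad event holds. Every cut of $H_t$ is the disjoint union of the boundaries of the components of its smaller side, and these components are clusters. So every cut retains a fraction at least $(1-\gamma)/2$ of its links.

The number of links crossing a partition is half the sum of the cut sizes of its parts. By (F1), the kept links therefore contain $m'=\lfloor(1-\gamma)m/2\rfloor$ disjoint spanning trees of each $W_t$. Since $m'\ge(1-2\gamma)m/2$, inequality (2) gives the required loads.

*Weights.* A cluster event of level $a$ has probability at most $e^{-\gamma^2am/2}=e^{-a\sqrt m/2}$. Since $\sigma<m^{1/\theta}$, we have $\ln(\sigma Z)=O(\ln m)$. By Lemma 4, the level-$a$ events whose scope contains a given link have total weight at most

$$\sigma Z^ae^{2a}e^{-a\sqrt m/2}\le e^{-a\sqrt m/3}.$$

The link's block events have total weight at most $3e^{1-\sqrt m/6}$. The sum of all these weights is below $1/(2m)$, so Lemma 1 applies.

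*Procedure.* Let $a_0=\lceil3\ln M/\sqrt m\rceil$. We monitor only the block events and the cluster events of level at most $a_0$, and resample until none of them holds. The other events have total weight at most

$$2mM\sum_{a>a_0}e^{-a\sqrt m/3}\le4me^{-\sqrt m/3}\le1/4 .$$

Imagine continuing the process by resampling an unmonitored event whenever only such events hold. By Lemma 1, this would happen at most $1/2$ times in expectation. So with probability at least $1/2$, no bad event holds when we stop. We then search for the $m'$ trees using (F1), and start again if they do not exist. The load bound holds whenever we stop.

*Running time.* Here $\sigma$, $m$, $Z$ and $a_0$ are all $\tilde O(1)$, and

$$Z^{a_0}\le Z\,M^{3\ln Z/\sqrt m}=\tilde O(\sqrt M).$$

We list the monitored clusters by replaying all string pairs from Lemma 4, with $j=a=a_0$, for each vertex and each $Y_{t,i}$. Invalid and repeated outcomes are discarded. With sorted adjacency lists, a replay takes time $\tilde O(1)$, since only $\tilde O(1)$ links are examined or lie inside $U$.

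There are at most $2M$ resamplings in expectation. Each changes $\tilde O(1)$ links, and so changes the kept-link counters of $\tilde O(\sqrt M)$ monitored events. Listing and resampling thus cost $\tilde O(M^{3/2})$. Finding the trees costs $\tilde O(\sum_t|W_t|^2)$. By (1) and $\sigma=\tilde O(1)$, both are $\tilde O(|B|N)$. ■

### E. Combine Phase of the Solution

Call a cluster *thin* if its level is at most $A$. For thin clusters, the count $Z^a$ is too large by about a factor $\sigma$. Lemma 4(ii) saves this factor, but only for links of a tree that crosses the boundary few times. The next lemma shows that every thin boundary has enough such links. Its distribution of trees does not depend on the cluster.

**Lemma 6 (Random trees).** *There is a number $\tau=\Omega(m^{-A-1})$ and, for each topic $t$, a random spanning tree $X$ of $H_t$ that can be sampled in time $O(|W_t|^2)$, with the following property. For every thin cluster $S$ of $t$ there is $j\in\{1,\dots,A\}$ such that at least $(1-\xi)jm$ links $f\in\delta(S)$ satisfy*

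$$\Pr\big[f\in X\text{ and }|X\cap\delta(S)|\le j\big]\ge\tau .$$

*Proof:* Two spanning trees $P$ and $Y$ are *merged* as follows [17]. While they differ, choose $x\in P\setminus Y$. Choose a link $y$ on the path of $Y$ between the ends of $x$ that joins the two components of $P-x$. Then $y\notin P$, and both $P-x+y$ and $Y-y+x$ are spanning trees. By a fair coin, either replace $P$ by $P-x+y$ ("retain $y$") or replace $Y$ by $Y-y+x$ ("retain $x$").

The pairs $(x,y)$ of different steps are disjoint. The final tree consists of the initially common links and the retained links. A merge takes time $O(|W_t|^2)$.

Write $Y_i=Y_{t,i}$. Let $X_0$ be a uniformly random $Y_i$. Obtain $X_{l+1}$ by merging $X_l$ with an independent, uniformly random $Y_i$. Let $X=X_l$ for an independent uniform index $l\in\{1,\dots,A\}$. Put

$$c=2A^2,\qquad \tau_l=m^{-1}\big(2^{A+c+1}m\big)^{-l},\qquad \tau=\tau_A/(2^cA).$$

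Fix a thin cluster $S$, and let $F=\delta(S)$. Call $i$ *good* if $|Y_i\cap F|\le c$. Since $|F|<2Am$, at least $(1-\xi)m$ indices are good.

Consider merging a tree $P$ with $|P\cap F|\le A$ and a good tree $Y_i$. At most $A+c$ steps involve a link of $F$. So with probability at least $2^{-A-c}$, every such step retains $y$ if $x\in F$, and retains $x$ otherwise. In that case, each link of $F$ in the result $P'$ either was common to both trees or is a link of $Y_i$ paired with a link of $P\cap F$. Therefore

$$P'\cap F\subseteq Y_i\qquad\text{and}\qquad|P'\cap F|\le|P\cap F|.\tag{3}$$

Let $l\in\{0,\dots,A\}$ be the largest index with $\Pr[|X_l\cap F|\le A-l]\ge\tau_l$. The index $0$ qualifies, because some $Y_i$ has at most $A$ links in $F$. The index $A$ does not, because every spanning tree meets $F$. Set $j=A-l\ge1$.

Fix a good $i$. By (3), with probability at least $\tau_l2^{-A-c}/m=2\tau_{l+1}$, the set $X_{l+1}\cap F$ lies in $Y_i$ and has size at most $j$. By the maximality of $l$, it has size at most $j-1$ with probability less than $\tau_{l+1}$. Hence, with probability at least $\tau_{l+1}$, it is a subset of $Y_i\cap F$ of size exactly $j$.

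There are at most $2^c$ such subsets, so one of them, $J_i$, satisfies $\Pr[X\cap F=J_i]\ge\tau$. The sets $J_i$ lie in different trees and are therefore disjoint. Their union supplies the required links. ■

**Lemma 7 (Final sampling).** *Given an $(m,\beta)$-frame with $2\ln\sigma\le m\le\sigma^\theta$, one can find in expected time $\tilde O(|B|N)$ a connecting set with loads at most $(1+\xi)^6\beta\,b_u\ln\sigma$.*

*Proof:* Apply Lemma 3. For each topic, draw $k=\lceil(8/\tau)\ln(4mNZ^A)\rceil=\tilde O(1)$ independent trees from Lemma 6.

*Witnesses.* For a thin cluster $S$ and $1\le j\le A$, let $Q_j(S)$ be the set of links $f\in\delta(S)$ such that at least $\tau k/2$ of the drawn trees contain $f$ and have at most $j$ links in $\delta(S)$. The *order* of $S$ is the least $j$ with $|Q_j(S)|\ge(1-\xi)jm$, if there is one. The corresponding set $Q_j(S)$ is the *witness* of $S$. The witness of a cluster that is not thin is its whole boundary.

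A link supplied by Lemma 6 for $S$ and $j$ is missing from $Q_j(S)$ with probability at most $e^{-\tau k/8}$. There are at most $2mNZ^A$ pairs of a thin cluster and one of its boundary links. So with probability at least $1/2$, every cluster has a witness. The estimates that follow hold for every outcome of the draws.

Fix a topic, a link $f$ and an order $j$. Count the pairs $(S,X)$ in which $S$ is a thin cluster, $X$ is a drawn tree, $f\in X\cap\delta(S)$ and $|X\cap\delta(S)|\le j$. Lemma 4(ii) bounds the number of pairs for each tree. Each $S$ with $f\in Q_j(S)$ occurs in at least $\tau k/2$ pairs. So the number of thin clusters of order $j$ whose witness contains $f$ is at most

$$\frac4\tau\binom{8A\sigma m+j-1}{j-1}\binom{2Am+j}{j}=O(\sigma^{j-1}m^{3A}).\tag{4}$$

*Weights.* Keep each link with probability $p=(1+3\xi)(\ln\sigma)/m\le1$. The bad events are the block events with $\gamma=\xi$ and, for each cluster with a witness, the event that no link of the witness is kept. The scope of the latter event is the witness.

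Since $(1+3\xi)(1-\xi)\ge1+\xi$, the event of a thin cluster of order $j$ has probability at most $\sigma^{-(1+\xi)j}$. Its scope has at most $2Am$ links. By (4), the thin clusters of one topic contribute weight $O(m^{3A}\sigma^{-1-\xi})$ at any link.

We have $e^2Z\le\sigma^{1+\xi}$. So the other clusters of that topic contribute at most

$$\sum_{a>A}(e^2Z)^a\sigma^{-(1+3\xi)a}\le\sum_{a>A}\sigma^{-2\xi a}\le\sigma^{-2}.$$

Since $m^{3A+1}\le\sigma^{4\xi/5}$, the two contributions total at most $1/(4\sigma m)$. A link lies in at most $\sigma$ topics, and its block events have weight at most $3e\,\sigma^{-\xi^2/3}\le1/(4m)$. Thus Lemma 1 applies.

*Procedure.* Resample block events until none holds. Then test whether the kept links of each $H_t$ connect $W_t$. If they do, return the kept links. By (2), their loads are at most $(1+\xi)^3(1+3\xi)\beta b_u\ln\sigma$, as required.

Otherwise, take a smallest component $S$ in a disconnected topic. It is a cluster, and no link of its boundary is kept. If $S$ has a witness, its event holds, so we resample the witness and continue. If it has none, we start again with new trees. Each attempt ends in such a restart with probability at most $1/2$.

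*Running time.* Drawing the trees takes time $\tilde O(\sum_t|W_t|^2)=\tilde O(|B|N)$. In expectation there are at most $2M$ block resamplings, each costing $O(m)$. By Lemma 1 and (1), the expected number of cluster resamplings is at most

$$2\sum_t\frac{|H_t|}{4\sigma m}\le\frac M\sigma\le2|B|.$$

Each costs $\tilde O(N)$, including the connectivity test and the computation of one witness. ■

Algorithm 2 assembles the complete solution.

**Algorithm 2** DCS-M (for $\sigma\ge\sigma_0$ and $b_\star\ge n/2$)

```
1: join the lightweight subscribers of each topic by a path
2: build a frame with Algorithm 1, or reject
3: while m > σ^θ do halve the frame            // Lemma 5
4: sample a connecting set from the frame      // Lemma 7
5: return the paths together with the connecting set
```

*Proof of Theorem 1:* By Lemma 2, Line 2 either rejects correctly or gives $\beta=(1+\xi)^4$. Line 3 performs $O(\log m_0)$ halvings. Their values of $m$ exceed $\sigma^\theta$ and fall by a factor of at least 2 each time. So their values of $\gamma$ sum to at most $7\sigma^{-\theta/4}$, and the final frame has

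$$\beta\le(1+\xi)^4\exp(42\sigma^{-\theta/4})\le(1+\xi)^5 .$$

Throughout, $m\ge\min\{m_0,\sigma^\theta/3\}\ge2\ln\sigma$. Lemma 7 now gives a connecting set with loads at most $(1+\xi)^{11}b_u\ln\sigma\le\rho b_u$. Adding the paths proves the bounds in (b). The running time follows from Lemmas 2, 5 and 7.

For (a), set $b_\star=n^2$ and $b_v=D$ for all $v$. The value $D=n$ is accepted. Binary search finds an accepted $D$ such that $D=1$ or $D-1$ is rejected. Rejections are always correct, so $D\le D_{OPT}$. ■

## V. Selecting Parameters

The threshold $\eta$ trades degree for time. With $\eta=0$, the ratio is $\rho$ and the expected time is $\tilde O(|V|N)\le\tilde O(|V|^2\sigma)$. For $\eta>0$ we have $|B|\le N/\eta$, so the expected time is $\tilde O(N+N^2/\eta)$. It is nearly linear when only polylogarithmically many nodes are bulk.

As in DCBR-M, the combine phase can also be restricted to a subset of the lightweight nodes.

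**Corollary 1 (Restricted combine phase).** *Let $R\subseteq L$ be a given set that contains a subscriber of every topic with both bulk and lightweight subscribers, and let $BR=B\cup R$. For fixed $\varepsilon>0$, a TCO of maximum degree at most $2\eta+\rho D_{OPT}(BR)$ can be constructed in expected time $O(N)+\tilde O(|T|(|B|+1)|BR|)$.*

*Proof:* Apply Theorem 1(a) to $BR$, keeping $B$ as the bulk set. Then replace the paths through $R$ by paths through all of $L$. The lightweight subscribers of each topic are now connected to each other, and they are connected through $R$ to its bulk subscribers. If the restricted instance falls in the case $\sigma<\sigma_0$, keep its overlay, which has degree at most $C$, and add the paths through $L$. ■

## VI. Analytical Evaluation

### A. Comparison with Earlier Algorithms

Table I lists the guarantees. In it, $p$ is the number of partitions used in [1].

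**TABLE I.** Algorithms for MinMax-TCO. Times in the last three rows are expected, for fixed $\varepsilon$.

| Algorithm | Maximum degree | Running time |
|---|---|---|
| Greedy [1], [2] | $O(D_{OPT}\log(\lvert V\rvert\lvert T\rvert))$ | $O(\lvert V\rvert^2\lvert T\rvert)$ |
| DCB-M [1] | $O(\eta+D_{OPT}\log(\lvert V\rvert\lvert T\rvert))$ | $O(\lvert T\rvert(\lvert B\rvert\lvert V\rvert+\lvert L\rvert^2)^2)$ |
| DCBR-M [1] | $O(\eta+D_{OPT}(BR)\log(\lvert BR\rvert\lvert T\rvert))$ | $O(\lvert T\rvert(\lvert BR\rvert^4+\lvert L\rvert^4/p^3))$ |
| DCS-M, $\eta=0$ | $\rho D_{OPT}$ | $\tilde O(\lvert V\rvert^2\sigma)$ |
| DCS-M | $2\eta+\rho D_{OPT}$ | $\tilde O((\lvert B\rvert+1)N)$ |
| Corollary 1 | $2\eta+\rho D_{OPT}(BR)$ | $O(N)+\tilde O(\lvert T\rvert(\lvert B\rvert+1)\lvert BR\rvert)$ |

The times for DCB-M and DCBR-M are those stated in [1]. Substituting the quadratic greedy implementation improves the latter to $O(|T|(|BR|^2+|L|^2/p))$. Corollary 1 also meets this bound, up to polylogarithmic factors.

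### B. Optimality of the Ratio

**Theorem 2 (Lower bound).** *Fix $0<\varepsilon<1$ and $C\ge0$. Unless NP = ZPP, no algorithm with polynomial expected running time always returns a TCO of maximum degree at most $((1-\varepsilon)\ln\sigma+C)D_{OPT}$.*

*Proof:* For every $\alpha>0$, it is NP-hard to approximate set cover on a universe $U$ within $(1-\alpha)\ln|U|$ [22]. Take an instance with sets $S_1,\dots,S_h$ and optimum $\kappa$. We may assume that $\kappa\ge3$ and $C\le(\varepsilon/2)\ln|U|$, since the other instances can be solved exactly in polynomial time.

Let $T=U$. Create a hub that subscribes to all topics. For $1\le i,l\le h$, create a node $(i,l)$ that subscribes to $S_i$. Then $\sigma=|U|$.

Consider the following overlay. It has the path $(i,1),\dots,(i,h)$ for each $i$, and an edge between $(i,l)$ and $(l,i)$ for all $i\ne l$. It also joins the hub to $(i,i)$ for each $S_i$ in an optimal cover. This is a TCO in which the hub has degree $\kappa$ and all other nodes have degree at most 3. So $D_{OPT}\le\kappa$.

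In any TCO, the hub has a neighbor in every topic, so the sets of its neighbors cover $U$. The assumed algorithm would therefore produce a cover of size at most $(1-\varepsilon/2)\kappa\ln|U|$. ■

## VII. Conclusions

Assuming NP ≠ ZPP, the approximation threshold of MinMax-TCO is $\ln\sigma$ to first order. For fixed $\varepsilon$, DCS-M reaches it within a factor $1+\varepsilon$ and an additive constant. Its expected running time exceeds that of the greedy algorithm by at most a polylogarithmic factor. It also handles individual degree budgets together with a budget on the number of edges.

The combine phase is randomized and centralized, and its polylogarithmic overhead grows with $1/\varepsilon$. A deterministic or decentralized version with practical constants remains open.
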